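\documentclass[pre,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Maximum cuts decide the fate of the discontinuous state of aspiration-driven players on dense networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aspiration-driven players are commonly regarded as insensitive to population structure. In a well-mixed population at zero temperature they can settle in a discontinuous state, where defectors earn exactly their aspiration. We ask which networks sustain this state. We consider $N$ players with degrees proportional to $N$ and independent initial strategies below the steady cooperation level. The aspiration lies in a range, nonempty in every Prisoner's dilemma, where that level is below one half and cooperators stay dissatisfied. All such networks follow the well-mixed trajectory until it reaches the discontinuous state. The local cooperation levels keep following it if and only if the maximum cut contains asymptotically half of the links. If the excess over one half stays bounded away from zero, they depart at once and at nonzero speed, with a probability that stays bounded away from zero as $N\to\infty$. For networks made of finitely many communities this probability tends to one. For generic community weights we also determine the large-population limit for some time past the breakdown: it is one of finitely many explicit curves, selected by Gaussian fluctuations. On a complete bipartite graph, a fair coin decides which side ends in full defection.
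\end{abstract}

\maketitle

\section{Introduction}

Whether cooperation persists in a social dilemma depends on who meets whom and on how the players revise their choices. When they imitate each other, the network of contacts can change the outcome completely \cite{szabo}. An aspiration-driven player instead compares her payoff with a fixed target, and switches when it falls short \cite{posch,macy}. For such players the network has been found to matter very little. Under weak selection, the more abundant strategy is the same on every weighted graph as in a well-mixed population \cite{du,zhou}.

Aguilar-Janita, Khalil, Leyva, and Sendi\~na-Nadal \cite{source} explored strong selection in a well-mixed population. At zero temperature they identified a steady state that sits at a jump of the mean-field force, and called it \emph{discontinuous}. It arises in the Prisoner's dilemma at moderate aspirations, and it is held in place by feedback: defectors turn to cooperation as soon as their payoff drops below the aspiration, and stop as soon as it recovers. In a well-mixed population all defectors respond to the same signal. On a network each of them has her own, and it is natural to ask when all these feedback loops can hold at the same time.

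General mean-field theory does not answer this question. For Lipschitz rates, as at any fixed positive temperature, networks of large degree follow individual-based mean-field equations over bounded times \cite{sridhar}. These equations preserve homogeneity, and an instability needs a time of order $\ln N$ to become visible \cite{delattre}. For discontinuous rates, a population with finitely many types approaches the solution set of a differential inclusion \cite{gast,roth}. The well-mixed trajectory always belongs to that set, which does not tell us whether it is the one followed.

In this work we give an exact criterion for dense networks, under the conditions on the aspiration and the initial state stated in Sec.~\ref{sec:model}. The discontinuous state survives precisely when no division of the population into two camps cuts appreciably more than half of the links. Otherwise the well-mixed description fails, with probability bounded away from zero, at the very instant the state is reached. For generic networks of communities we also find what replaces it just after that instant.

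Several earlier ideas are close to ours. Bramoull\'e, Kranton, and D'Amours \cite{bramoulle} showed that the lowest eigenvalue governs uniqueness and stability of equilibria in network games with strategic substitutes. Swenson, Murray, and Kar \cite{swenson} proved that, in regular finite potential games, best-response paths from almost every initial condition are unique and converge to pure equilibria. Random limits at singular points of a drift are known for small-noise diffusions \cite{bafico} and queueing networks \cite{malyshev}. To our knowledge, neither the cut criterion nor the limit law below has been obtained before.

Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:theory} gives the criterion. Section~\ref{sec:critical} describes the breakdown in networks of communities, and Sec.~\ref{sec:PD} applies the results to the Prisoner's dilemma. We conclude in Sec.~\ref{sec:conclusions}. The proofs are in the Appendices.

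\section{Model definition}
\label{sec:model}

We consider $N$ players linked by symmetric weights $a_{ij}\in[0,1]$, with $a_{ii}=0$. The network is \emph{dense}: for a fixed $\delta>0$,
\begin{equation}
d_i=\sum_j a_{ij}\ge\delta N\qquad\text{for all } i.
\label{eq:dense}
\end{equation}
Let $x_i=1$ if player $i$ cooperates and $x_i=0$ if she defects. Her local cooperation level is
\begin{equation}
p_i=(Ax)_i=\frac1{d_i}\sum_j a_{ij}x_j .
\end{equation}
With the usual payoffs $R,S,T,P$, she earns on average $Rp_i+S(1-p_i)$ as a cooperator and $Tp_i+P(1-p_i)$ as a defector. She switches at rate $\Theta(m-\text{payoff})$, where $m$ is the common aspiration and $\Theta$ is the step function with $\Theta(0)=\frac12$. On the complete graph this is the zero-temperature model of Ref.~\cite{source}, with unit time scale.

We assume throughout that
\begin{equation}
\max\Big\{P,\;S,\;\frac{R+S}{2}\Big\}<m<\frac{T+P}{2}.
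\label{eq:range}
\end{equation}
This interval is nonempty in every Prisoner's dilemma, $T>R>P>S$. Under \eqref{eq:range}, a cooperator is dissatisfied at all local levels from $0$ to slightly above $\frac12$. A defector is dissatisfied exactly when $p_i<\rho^*$, where
\begin{equation}
\rho^*=\frac{m-P}{T-P}\in\Big(0,\frac12\Big).
\end{equation}
The well-mixed force is therefore $1-2\rho$ below $\rho^*$ and $-\rho$ just above it, so $\rho^*$ is a discontinuous state. Exchanging the names of the strategies gives the corresponding states above $\frac12$.

Initially, the players cooperate independently with a fixed probability $\rho_0\in[0,\rho^*)$. The well-mixed trajectory is
\begin{equation}
\bar\rho(t)=\min\{f(t),\rho^*\},\qquad f(t)=\tfrac12-\big(\tfrac12-\rho_0\big)e^{-2t},
\end{equation}
and it reaches the discontinuous state at the finite time
\begin{equation}
t^*=\frac12\ln\frac{1-2\rho_0}{1-2\rho^*}.
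\end{equation}

Averages over players use the weights $\pi_i=d_i/\sum_jd_j$, which lie between $\delta/N$ and $1/(\delta N)$. We write $\langle y,z\rangle=\sum_i\pi_iy_iz_i$, with associated norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and identify scalars with constant vectors. The operator $A$ is self-adjoint and increases neither norm. We measure the distance to the well-mixed prediction by
\begin{equation}
\Delta(t)=\|p(t)-\bar\rho(t)\|_1 .
\end{equation}
When $\Delta$ is small, almost every player faces the predicted environment. Moreover, the degree-weighted cooperation density $\langle1,x\rangle=\langle1,p\rangle$ is within $\Delta$ of $\bar\rho$.

\section{Theory for large population}
\label{sec:theory}

\subsection{Cuts and energy}

Let $(1+\kappa)/2$ be the largest fraction of the total link weight that can run between two complementary sets of players. We call $\kappa\in[0,1]$ the \emph{cut excess}. Since $a_{ii}=0$, the form $\langle g,Ag\rangle$ is affine in each coordinate, and hence
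\begin{equation}
-\kappa=\min_{g\in\{-1,1\}^N}\langle g,Ag\rangle=\min_{g\in[-1,1]^N}\langle g,Ag\rangle .
\label{eq:kappa}
\end{equation}
Cuts enter the dynamics through the local fields $h$ and the energy $Q$,
\begin{equation}
h=p-\rho^*,\qquad Q=\langle x-\rho^*,A(x-\rho^*)\rangle\ge-\kappa .
\label{eq:energy}
\end{equation}
Up to vanishing fluctuations, $Q$ is zero at time $t^*$ and cannot increase afterwards. Thus $\kappa$ bounds the energy that remains available for forming a pattern.

\subsection{Survival and breakdown of the discontinuous state}

\begin{theorem}
\label{thm:cut}
Assume \eqref{eq:dense}, \eqref{eq:range}, and independent initial strategies with $0\le\rho_0<\rho^*$. The constants below may depend on the game, $m$, $\rho_0$, and $\delta$.
\begin{enumerate}
\item[(i)] For $t\le t^*$, we have $\E\Delta(t)\le CN^{-1/2}$.
\item[(ii)] For every $t>t^*$ there is $C_t$ such that
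\[
\int_{t^*}^{t}\E\Delta(t')\,dt'\le C_t\,(\kappa+N^{-1/2}).
\]
\item[(iii)] For every $\kappa_0>0$ there is $c>0$ such that, along any sequence of networks with $\kappa\ge\kappa_0$ and for every fixed $s>0$,
\[
\liminf_{N\to\infty}\Prob\big\{\Delta(t^*+s)\ge c\min(s,1)\big\}\ge c .
\]
\end{enumerate}
In particular, for any fixed $t>t^*$, we have $\int_0^t\E\Delta(t')\,dt'\to0$ if and only if $\kappa\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:cut}. It requires no regularity, symmetry, or convergence of the networks.

Complete graphs and dense Erd\H{o}s--R\'enyi graphs pass the test. So do two large cliques joined by a few links, although they mix very poorly. Every dense bipartite graph fails, since $\kappa=1$. The ring where each player meets everyone within distance $rN$, with $0<r<\frac12$, also fails. Indeed, $g_j=\cos(2\pi nj/N)$ gives
\[
\langle g,Ag\rangle\to\frac{\sin(2\pi nr)}{4\pi nr},
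\]
which is negative for the smallest integer $n$ with $nr>\frac12$.

The constant in (iii) does not depend on $s$, so the departure begins exactly at $t^*$. The intuition is that the force does not vanish as $p_i$ approaches $\rho^*$. A fluctuation of size $\epsilon$ can therefore double in a time of order $\epsilon$, and the doubling times form a convergent series. The proof turns this into an approximate monotonicity of the energy divided by the square of the elapsed time.

\section{Critical behaviour in networks of communities}
\label{sec:critical}

We now divide the population into a fixed number $K$ of communities, of sizes $\nu_kN+O(1)$ with $\nu_k>0$. Distinct players in communities $k$ and $l$ are linked with weight $W_{kl}\in[0,1]$, where $W$ is symmetric and has no zero row. Let $X_k$ be the fraction of cooperators in community $k$, and put
\[
B_{kl}=\nu_kW_{kl}\nu_l,\qquad q(y)=y\cdot By .
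\]
By \eqref{eq:kappa}, $\kappa\to0$ if and only if $W$ has no negative eigenvalue.

The outcome is decided within a time of order $N^{-1/2}$ around $t^*$. In this window, the limit points of $\sqrt N\,[X(t^*+u/\sqrt N)-\rho^*]$ obey
\begin{equation}
\frac{dy_k}{du}\in V\big((By)_k\big),\qquad
V(h)=\begin{cases}\{1-2\rho^*\},&h<0,\\ [-\rho^*,\,1-2\rho^*],&h=0,\\ \{-\rho^*\},&h>0.\end{cases}
\label{eq:relay}
\end{equation}
They enter the window along the line
\begin{equation}
y(u)=Z+(1-2\rho^*)\,u\,\one\qquad\text{for all sufficiently negative }u,
\label{eq:entrance}
\end{equation}
where the $Z_k$ are independent centered Gaussians of variances $\rho^*(1-\rho^*)/\nu_k$.

We call $w\in\mathbb R^K$ a \emph{pattern} if $w_k\in V((Bw)_k)$ for every $k$. In a pattern, community $k$ is \emph{active} if $(Bw)_k<0$, \emph{defecting} if $(Bw)_k>0$, and \emph{pinned} if $(Bw)_k=0$. Let $I$ be the pinned set. The pattern is \emph{stable} if $I$ is empty or the submatrix $B_{II}$ is positive definite. The discontinuous state corresponds to $w=0$, with every community pinned.

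We call $W$ \emph{generic} if, in every pattern, $B_{II}$ is invertible and $-\rho^*<w_k<1-2\rho^*$ for all $k\in I$. A pattern is then determined by its three sets of communities, so there are finitely many patterns. For given $\rho^*$ and $\nu$, Lebesgue-almost every $W$ is generic (Appendix~\ref{app:communities}).

Each stable pattern defines a \emph{branch} $X^w(s)$, for $s\ge0$:
\begin{equation}
\begin{aligned}
X^w_k(s)&=\tfrac12-\big(\tfrac12-\rho^*\big)e^{-2s}&&\text{for active }k,\\
X^w_k(s)&=\rho^*e^{-s}&&\text{for defecting }k,\\
\big(B[X^w(s)-\rho^*]\big)_k&=0&&\text{for pinned }k.
\end{aligned}
\label{eq:branch}
\end{equation}
Its initial velocity is $w$. Let $(0,s_w)$ be the largest interval on which two conditions hold: the fields $(B[X^w-\rho^*])_k$ have the sign of $(Bw)_k$ for $k\notin I$, and $-X^w_k<\dot X^w_k<1-2X^w_k$ for $k\in I$. For generic $W$ we have $0<s_w\le\infty$.

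\begin{theorem}
\label{thm:communities}
Consider a network of communities, with \eqref{eq:range} and independent initial strategies with $0\le\rho_0<\rho^*$.
\begin{enumerate}
\item[(a)] If $W$ has a negative eigenvalue, there is $c>0$ such that, for every $s>0$,
\[
\Prob\big\{\Delta(t^*+s)\ge c\min(s,1)\big\}\to1 .
\]
\item[(b)] If $W$ is generic, then almost surely \eqref{eq:relay} and \eqref{eq:entrance} have a unique solution, and $y(u)/u$ tends to a stable pattern $w(Z)$. Let $s_1>0$ be smaller than $s_w$ for all stable patterns. Then $X$ converges in law, in the uniform norm on $[0,t^*+s_1]$, to the path
\[
t\longmapsto\begin{cases}\bar\rho(t)\one,&t\le t^*,\\ X^{w(Z)}(t-t^*),&t\ge t^*.\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:communities}. Equation~\eqref{eq:relay} is invariant under time shifts and under a joint rescaling of $y$ and $u$. Hence the probability of each branch is the Gaussian measure of a cone, and it does not depend on $\rho_0$.

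For $w=y/u$, Eq.~\eqref{eq:relay} reads $dw/d\ln u\in V(Bw)-w$. This is a best-response dynamics among the communities, with potential $-q$. Its whole infinite history is compressed into the single macroscopic instant $t^*$.

\section{The Prisoner's dilemma}
\label{sec:PD}

We take the payoffs used in Ref.~\cite{source}: $P=0$, $R=1$, $S=-\frac12$, and $T=\frac32$. Condition \eqref{eq:range} becomes $\frac14<m<\frac34$, and a well-mixed population settles at $\rho^*=2m/3$.

First, let two communities play only with each other, so that $W_{11}=W_{22}=0$ and $W_{12}=1$. The patterns are $0$, $(1-2\rho^*,-\rho^*)$, and $(-\rho^*,1-2\rho^*)$. Thus $W$ is generic, and the last two patterns are stable with $s_w=\infty$. If $Z_1>Z_2$, then $y_1$ crosses zero while $y_2$ is still negative, and $y_2$ decreases from then on. Each branch therefore has probability $\frac12$, whatever the sizes of the communities. The limiting cooperation density is
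\begin{equation}
\rho(t^*+s)=\nu_1\Big[\tfrac12-\big(\tfrac12-\rho^*\big)e^{-2s}\Big]+\nu_2\,\rho^*e^{-s},
\end{equation}
or the same expression with $\nu_1$ and $\nu_2$ exchanged. For $\nu_1=0.1$, it tends to $0.05$ or to $0.45$ with equal probabilities. These values do not depend on $m$, so the growth of cooperation with the aspiration is lost throughout this range.

The breakdown also occurs arbitrarily close to the complete graph. Take $\frac14<m<\frac38$, so that $\rho^*<\frac14$, and two equal communities with
\[
W_{12}=1,\qquad W_{11}=W_{22}=\omega,\qquad \frac{2\rho^*}{1-2\rho^*}<\omega<1 .
\]
A nonzero pattern has $q(w)<0$, so its entries have opposite signs, say $w_1>0>w_2$. Community 1 cannot be active, because $\omega(1-2\rho^*)>\rho^*$. Hence it is pinned, community 2 is defecting, and $w=(\rho^*/\omega,-\rho^*)$. Again $W$ is generic and $s_w=\infty$. By symmetry, with probability $\frac12$ the limit is
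\begin{equation}
X_1(t^*+s)=\rho^*+\frac{\rho^*}{\omega}\,(1-e^{-s}),\qquad X_2(t^*+s)=\rho^*e^{-s},
\end{equation}
and otherwise the roles are exchanged. One half of the population abandons cooperation at a rate that stays equal to one, however close $\omega$ is to $1$.

\section{Conclusions}
\label{sec:conclusions}

We have determined which dense networks sustain the discontinuous state at zero temperature, for aspirations in the range \eqref{eq:range} and independent initial strategies with $\rho_0<\rho^*$. The network is invisible until the state is reached. From then on, the well-mixed description holds exactly when the cut excess vanishes. The insensitivity to structure found under weak selection therefore does not extend to this state. Moreover, two arbitrarily large populations prepared in the same way can have different cooperation densities after a bounded time.

Some questions remain open. For general dense networks we have bounded the probability of breakdown from below, but we have not shown that it tends to one. For communities, Theorem~\ref{thm:communities}(b) follows the limit only until a branch may first have to reorganize. We have not treated sparse networks, or temperatures that vanish as $N$ grows.

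\appendix

\section{Proof of Theorem~\ref{thm:cut}}
\label{app:cut}

We put $v=1-2\rho^*$, $\mu=\min(\rho^*,v)$, and $h^\pm=\max(\pm h,0)$. Products of vectors are taken coordinatewise. The constants $C$ may change from line to line.

\subsection{Preliminaries}

Give each player two independent Poisson clocks of rate one, called down and up. In the \emph{reduced process} $x$, a down ring sets $x_i=0$. An up ring sets $x_i=1$ with probability $\chi_i=\Theta(-h_i)$, and otherwise does nothing. The \emph{free process} $\hat x$ has the same initial state and clocks, but accepts every up ring. Hence $x\le\hat x$ at all times.

We shall also use tilted initial states, with independent coordinates of means $\rho_0+\epsilon g_i$, where $\epsilon\ge0$ and $g\in\{-1,1\}^N$. The actual model has $\epsilon=0$. The coordinates of $\hat x(t)$ are independent, with means $f(t)+\epsilon e^{-2t}g_i$. Since
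\begin{equation}
\sum_j(a_{ij}/d_i)^2\le\frac1{\delta N},
\label{eq:rows}
\end{equation}
Hoeffding's inequality gives, for $\lambda\ge0$,
\begin{equation}
\Prob\{(A\hat x(t))_i\ge f(t)+\epsilon+\lambda\}\le e^{-2\delta N\lambda^2}.
\label{eq:hoeffding}
\end{equation}

The free process jumps at total rate $N$, so it stays in a state for a further time $1/N$ with probability $e^{-1}$. The probability that it visits a given set during $[0,t]$ is thus at most $eN$ times the expected time spent there during $[0,t+1]$. For $\epsilon=0$ and fixed $\lambda>0$, it follows that $p_i\le f+\lambda$ for all $i$ throughout any bounded time interval, except with exponentially small probability.

For small $\lambda$, all cooperators are dissatisfied on this event, and the true process coincides with the reduced one. We therefore work with the reduced process in both Appendices. Likewise, $x=\hat x$ on $[0,t^*/2]$ except with exponentially small probability. Restarting at $t^*/2$, we may assume $\rho_0>0$ when proving (iii).

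The drift of $x_i$ is
\begin{equation}
F_i=\chi_i(1-x_i)-x_i=1-2x_i-(1-\chi_i)(1-x_i).
\label{eq:force}
\end{equation}
The martingales $M_i(t)=x_i(t)-x_i(0)-\int_0^tF_i$ have variance rate at most one. They are orthogonal, because no two players jump together. As $a_{ii}=0$, the drift of $Q$ is exactly $2\langle h,F\rangle$. Using $h\chi=-h^-$, we obtain
\begin{equation}
\frac{d}{dt}\E Q=-2\,\E J,\qquad J=-\langle h,F\rangle=\langle h^+,x\rangle+\langle h^-,1-2x\rangle .
\label{eq:dissipation}
\end{equation}

The next lemma controls the correlation between a player's state and her field.

\begin{lemma}
\label{lem:contraction}
If the $\eta_i$ are independent and centered, with $|\eta_i|\le1$, then for either sign
\[
\E\max_{x\in\{0,1\}^N}\big|\langle(Ax-\rho^*)^\pm,\eta\rangle\big|\le4(\delta N)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_i$ be independent fair signs. Symmetrization \cite[Lemma 6.3]{ledoux} replaces $\eta_i$ by $\sigma_i\eta_i$ at the cost of a factor $2$. The contraction principle \cite[Theorem 4.12]{ledoux} states that
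\[
\E\sup_z\Big|\sum_i\sigma_i\varphi_i(z_i)\Big|\le2\,\E\sup_z\Big|\sum_i\sigma_iz_i\Big|
\]
when $z$ ranges over a bounded set and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$. Apply it, conditionally on $\eta$, to $\varphi_i(z)=\eta_iz^\pm$ and $z_i=\pi_i(Ax-\rho^*)_i$. This gives the bound
\[
4\,\E\max_x|\langle A\sigma,x-\rho^*\rangle|\le4\,\E\|A\sigma\|_1,
\]
and \eqref{eq:rows} completes the proof.
\end{proof}

\subsection{Approach to the discontinuous state}

Variation of constants in \eqref{eq:force} gives
\[
x(t)=f(t)+\epsilon e^{-2t}g+\xi(t)-\ell(t),
\]
where
\[
\xi(t)=e^{-2t}[x(0)-\E x(0)]+\int_0^te^{-2(t-t')}\,dM(t'),\qquad
\ell(t)=\int_0^te^{-2(t-t')}(1-\chi)(1-x)\,dt' .
\]
The $\xi_i(t)$ are centered and uncorrelated, with variances at most $\frac14$. By \eqref{eq:rows}, $\E\|A\xi\|_2^2\le C/N$.

Let $t\le t^*$. The integrand of $\ell_i$ is at most one, and it vanishes unless $p_i\ge\rho^*$. Call $r_i$ the contribution to $\ell_i$ from times $t'\le t^*-\epsilon/v$. The remaining contribution is at most $\epsilon/v$. Since $\rho^*-f(t')\ge v(t^*-t')$, Minkowski's inequality and \eqref{eq:hoeffding} give
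\[
(\E r_i^2)^{1/2}\le\int_0^\infty e^{-\delta Nv^2u^2}\,du\le CN^{-1/2}.
\]
Consequently, for $t\le t^*$,
\begin{equation}
x(t)-f(t)=z+\xi(t)-r,\qquad \|z\|_\infty\le\frac{2\epsilon}{v},\qquad \E\|r\|_2^2\le\frac CN,
\label{eq:decomposition}
\end{equation}
and
\begin{equation}
\E|\hat x_i(t)-x_i(t)|=\E\ell_i(t)\le C(\epsilon+N^{-1/2}).
\label{eq:discrepancy}
\end{equation}
Applying $A$ to \eqref{eq:decomposition} with $\epsilon=0$ proves (i).

Now consider $\tilde Q=\langle x-f,A(x-f)\rangle$. Its drift is
\[
2\langle p-f,F-\dot f\rangle=-4\tilde Q-2\langle p-f,(1-\chi)(1-x)\rangle .
\]
For $t\le t^*$ the last inner product is nonnegative, because $\chi_i<1$ implies $p_i\ge\rho^*\ge f$. Independence and $a_{ii}=0$ give $\E\tilde Q(0)=\epsilon^2\langle g,Ag\rangle$. Therefore
\begin{equation}
\E Q(t^*)\le e^{-4t^*}\epsilon^2\langle g,Ag\rangle .
\label{eq:seed}
\end{equation}

\subsection{Small cut excess}

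Let $\epsilon=0$ and $t\ge t^*$. Put $J_-=\langle h^-,1-2x\rangle$ and $\mathcal R=2|\langle h^-,\hat x-f\rangle|$. Since $x\le\hat x$ and $f\le\frac12$, we have
\begin{equation}
J\ge J_-\ge-\mathcal R,\qquad \E\mathcal R\le CN^{-1/2},
\label{eq:Jpositive}
\end{equation}
where the last bound comes from Lemma~\ref{lem:contraction}. Expanding $Q=\langle h^+-h^-,x-\rho^*\rangle$ gives the identity
\[
\rho^*\|h^+\|_1+\frac v2\|h^-\|_1=-Q+J-\frac12J_- .
\]
Hence $\frac\mu2\Delta\le\kappa+J+\frac12\mathcal R$. By \eqref{eq:dissipation}, \eqref{eq:seed}, and \eqref{eq:energy},
\[
2\int_{t^*}^t\E J=\E Q(t^*)-\E Q(t)\le\kappa .
\]
This proves (ii).

The jumps of $Q$ are $O(1/N)$, so its martingale part has variance $O(1/N)$ on bounded intervals. Together with \eqref{eq:Jpositive}, this shows that for fixed $t^*\le t'<t$,
\begin{equation}
Q(t)\le Q(t')+o(1)\quad\text{in probability}.
\label{eq:noreturn}
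\end{equation}

\subsection{Large cut excess}

Choose $g$ with $\langle g,Ag\rangle=-\kappa\le-\kappa_0$, and take $\epsilon=LN^{-1/2}$, with $L\ge1$ to be fixed below. The constants $C$ do not depend on $L$. In this subsection time is counted from $t^*$, so that $x(s)$ stands for $x(t^*+s)$. For $0\le s\le1$, set
\[
s_\epsilon=\frac{2\epsilon}{v\mu},\qquad G=s+s_\epsilon .
\]
For large $N$ we have $N^{-1/2}\le\epsilon\le G\le2$. We first show that $\E Q/G^2$ is almost nonincreasing, in the spirit of the monotonicity formulas used for free boundaries \cite{weiss}.

By \eqref{eq:decomposition},
\begin{equation}
x(s)-\rho^*=\zeta-r+z+\int_0^sF(s')\,ds',\qquad\|z\|_\infty\le\mu s_\epsilon,
\label{eq:after}
\end{equation}
where $\zeta=\xi(0)+M(s)-M(0)$. The $\zeta_i$ are centered and uncorrelated, with bounded variances. Thus $\E\langle\zeta,A\zeta\rangle=0$ and $\E\|A\zeta\|_2^2\le C/N$. Since $|F_i|\le1$,
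\begin{equation}
\E\|x(s)-\rho^*-\zeta\|_2^2\le CG^2,\qquad \E\|h(s)\|_2^2\le CG^2 .
\label{eq:size}
\end{equation}
Moreover, $\E\|x(s)-x(s')\|_2^2\le s$ for $0\le s'\le s$, because each player jumps at rate at most one. The energy $Q(s)$ is the inner product of \eqref{eq:after} with $h=h(s)$, and we estimate its parts in turn.

\emph{The noise.} By self-adjointness, $\E\langle h,\zeta\rangle=\E\langle x(s)-\rho^*-\zeta,A\zeta\rangle$. The Cauchy--Schwarz inequality and \eqref{eq:size} then give
\begin{equation}
|\E\langle h,\zeta-r\rangle|\le CGN^{-1/2}.
\label{eq:term1}
\end{equation}

\emph{The accumulated drift.} Replace $x(s')$ by $x(s)$ in $F(s')$, and use $h\,\chi(s')\ge-h^-$. This yields
\[
\langle h,F(s')\rangle\ge-J(s)-2\big\langle|h|,|x(s)-x(s')|\big\rangle .
\]
The last inner product has mean at most $CG^{3/2}$, so
\begin{equation}
\E\Big\langle h,\int_0^sF\Big\rangle\ge-s\,\E J(s)-CG^{5/2}.
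\label{eq:term2}
\end{equation}

\emph{The initial offset.} From \eqref{eq:dissipation},
\[
J(s)=\rho^*\|h^+\|_1+v\|h^-\|_1+\langle h^+-2h^-,x(s)-\rho^*\rangle .
\]
In the last term, write
\[
x(s)-\rho^*=[x(s)-\hat x(0)]+[\hat x(0)-\E\hat x(0)]+\epsilon e^{-2t^*}g .
\]
The first bracket has entries in $\{-1,0,1\}$, so \eqref{eq:discrepancy} bounds its mean squared norm by $CG$. It contributes at most $CG^{3/2}$ in mean absolute value. The second bracket contributes at most $CN^{-1/2}$, by Lemma~\ref{lem:contraction}. The last piece contributes at most $C\epsilon G\le CG^{3/2}$. Hence
\begin{equation}
\E\langle h,z\rangle\ge-s_\epsilon\,\mu\,\E\|h\|_1\ge-s_\epsilon\big[\E J(s)+CN^{-1/2}+CG^{3/2}\big].
\label{eq:term3}
\end{equation}

Adding \eqref{eq:term1}, \eqref{eq:term2}, and \eqref{eq:term3} gives $\E Q+G\,\E J\ge-CG(N^{-1/2}+G^{3/2})$. By \eqref{eq:dissipation},
\begin{equation}
\frac{d}{ds}\frac{\E Q}{G^2}=-\frac{2}{G^3}\big(\E Q+G\,\E J\big)\le C\Big(\frac{N^{-1/2}}{G^2}+\frac1{\sqrt G}\Big).
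\label{eq:monotonicity}
\end{equation}
Integrating from $s=0$ and using \eqref{eq:seed}, we find
\[
\frac{\E Q(s)}{G^2}\le-8\gamma+\frac CL+C\sqrt G,\qquad\text{where}\quad 8\gamma=\tfrac14\kappa_0\,v^2\mu^2e^{-4t^*}.
\]
Fix $L$ large and $s_0\in(0,1]$ small, depending on $\kappa_0$. For every $s\in(0,s_0]$ and all large $N$, we then have $\E Q(s)\le-4\gamma s^2$.

We next turn this into a probability bound. Since $\E\|A(\zeta-r+z)\|_1\to0$, Eq.~\eqref{eq:after} gives
\begin{equation}
|Q(s)|\le s\Delta(s)+o(1),\qquad\Delta(s)\le s+o(1),
\label{eq:QDelta}
\end{equation}
with errors that vanish in mean. This holds both with and without the tilt. In particular, $-Q(s)\le s^2+o(1)$. The event $\mathcal E_s=\{Q(s)\le-2\gamma s^2\}$ therefore has tilted probability at least $2\gamma-o(1)$.

Finally, we remove the tilt. Its likelihood ratio depends only on the initial strategies, and has second moment
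\[
\Big(1+\frac{\epsilon^2}{\rho_0(1-\rho_0)}\Big)^N\le\Lambda,\qquad\Lambda=\exp\frac{L^2}{\rho_0(1-\rho_0)} .
\]
By Cauchy--Schwarz, $\mathcal E_s$ has probability at least $4\gamma^2/\Lambda-o(1)$ in the actual model. For $s\le s_0$, Eq.~\eqref{eq:QDelta} gives $\Delta(s)\ge\gamma s$ on $\mathcal E_s$, up to an event of vanishing probability. For $s>s_0$, Eq.~\eqref{eq:noreturn} similarly gives $\Delta(s)\ge|Q(s)|\ge\gamma s_0^2$ on $\mathcal E_{s_0}$. This proves (iii).

The last assertion of the theorem follows from (i) and (ii) if $\kappa\to0$. Otherwise it follows from (iii) and Fatou's lemma along a subsequence. \qed

\section{Proof of Theorem~\ref{thm:communities}}
\label{app:communities}

Constants may now depend also on $W$, $\nu$, and $s_1$.

\subsection{The dynamics in the critical window}

We use two standard facts.
\begin{itemize}
\item[(F1)] Consider a differential inclusion whose right-hand side is bounded and upper semicontinuous, with nonempty compact convex values. Solutions exist, and the set reachable from a given point at a given time is connected \cite[Chap.~2]{aubin}.
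\item[(F2)] A Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^K$ has a Lebesgue-null image if $n<K$. If $n=K$, almost every point has at most countably many preimages, by the area formula \cite[Chap.~3]{evans}.
\end{itemize}

\begin{lemma}
\label{lem:relay}
For Lebesgue-almost every $y(0)$, the forward solutions of \eqref{eq:relay} have the following properties.
\begin{enumerate}
\item[(a)] If $W$ has a negative eigenvalue, every solution satisfies $q(y(u))\to-\infty$.
\item[(b)] If $W$ is generic, the solution is unique and $y(u)/u$ tends to a stable pattern.
\end{enumerate}
\end{lemma}

When $W$ has zero diagonal, $q$ is multilinear and part (b) is essentially Theorem 1 and Proposition 3 of Ref.~\cite{swenson}. Interactions inside communities allow stable patterns with pinned coordinates, and we use a different argument.

\begin{proof}
The multifunction $V$ is nonincreasing. Hence any two solutions satisfy
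\begin{equation}
\frac{d}{du}\,q(y-y')=2\sum_k\big[(By)_k-(By')_k\big]\,(\dot y_k-\dot y'_k)\le0 .
\label{eq:cone}
\end{equation}
A single solution satisfies $\frac{d}{du}q(y)=-2\Psi(By)$, where
\[
\Psi(h)=\sum_k(\rho^*h_k^++vh_k^-)\ge\mu\sum_k|h_k| .
\]
Diagonalizing $B$ gives $|q(y)|\le C|By|^2$ and $q(y)=|\Pi_+y|^2-|\Pi_-y|^2$. Here $\Pi_\pm$ are linear maps onto $\mathbb R^{n_\pm}$, and $n_\pm$ count the positive and negative eigenvalues. Together with the projection on $\ker B$, these maps form a coordinate system.

(a) The function $q(y(u))$ is nonincreasing. If it is bounded below, then $|By|$ is integrable and Lipschitz, so $By\to0$. For two such solutions, $q(y-y')\to0$, and \eqref{eq:cone} gives $q(y(0)-y'(0))\ge0$. On the set of their initial points, $\Pi_-y(0)$ is thus a Lipschitz function of $\Pi_+y(0)$. Since $n_-\ge1$, this set is null by (F2).

(b) \emph{Uniqueness.} The matrix $B$ is invertible, because $0$ is a pattern. Fix $u>0$, and let $D=y-y'$. By \eqref{eq:cone},
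\[
|\Pi_-D(0)|^2+|\Pi_+D(u)|^2\le|\Pi_+D(0)|^2+|\Pi_-D(u)|^2 .
\]
So the pair $(\Pi_+y(0),\Pi_-y(u))\in\mathbb R^K$ determines both $y(0)$ and $y(u)$, and $y(0)$ is a Lipschitz function of it. By (F2), from almost every $y(0)$ only countably many points are reachable at time $u$. By (F1), there is exactly one. Taking all rational $u$ proves uniqueness.

\emph{Convergence.} For any solution, $w(u)=y(u)/u$ satisfies
\[
\frac{d\,q(w)}{d\ln u}=-2\Gamma(w),\qquad
\Gamma(w)=\sum_k\big[(Bw)_k^+(\rho^*+w_k)+(Bw)_k^-(v-w_k)\big].
\]
On the box $[-\rho^*,v]^K$, the function $\Gamma$ is nonnegative and vanishes exactly at the patterns. The distance from $w(u)$ to the box is $O(1/u)$, so $\Gamma(w(u))\ge-O(1/u)$. Since $q(w)$ is bounded for $u\ge1$, $|\Gamma(w)|$ is integrable in $\ln u$ there. It is also Lipschitz in $\ln u$, and therefore tends to zero. The limit set of $w(u)$ is a connected set of patterns, hence a single pattern.

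\emph{Stability.} Fix a pattern $w$ with pinned set $I$, and suppose that $y(u)/u\to w$. For large $u$ we have $\dot y_k=w_k$ for all $k\notin I$. Put $H=\{y:(By)_I=0\}$. As $B_{II}$ is invertible, $\mathbb R^K=H\oplus\mathbb R^I$, and this sum is orthogonal for $q$. For large $u$ we can thus write
\[
y(u)=uw+b+z(u),\qquad b\in H\text{ constant},\quad z(u)\in\mathbb R^I .
\]
On $I$ we have $By=Bz$, and each $w_k$ lies strictly inside $[-\rho^*,v]$. It follows that $\frac{d}{du}q(z)\le-c|z|$. If $q(z)$ ever became negative, $\sqrt{-q(z)}$ would grow at least linearly, contradicting $z=o(u)$. Hence $|z|$ is integrable and Lipschitz, and $z\to0$.

For two solutions with the same limiting pattern, \eqref{eq:cone} now gives $q(D(0))\ge q(b-b')$. Suppose that $w$ is not stable. Then $B_{II}$ has a negative eigenvalue, so the restriction of $q$ to $H$ has $n<n_-$ negative eigenvalues. Choose a linear map $\Pi:H\to\mathbb R^n$ with $q(b)\ge-|\Pi b|^2$ on $H$. Then
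\[
|\Pi_-D(0)|^2\le|\Pi_+D(0)|^2+|\Pi(b-b')|^2 .
\]
Thus $y(0)$ is a Lipschitz function of $(\Pi_+y(0),\Pi b)$, which has $n_++n<K$ coordinates. By (F2), the initial points leading to $w$ form a null set. There are finitely many patterns, so the proof is complete.
\end{proof}

\subsection{Entering the window}

Let $Y(s)=X(t^*+s)-\rho^*$. All defectors of community $k$ switch at the same rate $\chi_k=\Theta(-(BY)_k+O(1/N))$. The drift of $X_k$ is $\chi_k(1-X_k)-X_k$, and its martingale part has variance rate $O(1/N)$. After $t^*$ we also have
\begin{equation}
Q=\frac{q(Y)}{q(\one)}+O(1/N),\qquad \Delta=\frac{\sum_k|(BY)_k|}{q(\one)}+O(1/N).
\label{eq:lumped}
\end{equation}

Put $y^N(u)=\sqrt N\,Y(u/\sqrt N)$. By \eqref{eq:decomposition}, $y^N(0)$ is tight. On bounded intervals, $y^N$ has bounded drift and a martingale part of variance $O(N^{-1/2})$. Hence $y^N$ is tight, and its limit points are Lipschitz, with velocities in $[-\rho^*,v]^K$. On a compact interval where a limiting field $(By)_k$ does not vanish, $\chi_k$ is eventually constant. So every limit point solves \eqref{eq:relay}.

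Let $\hat X$ denote the community averages of the free process. By the central limit theorem, the same rescaling of $\hat X$ converges to $Z+vu\one$. Doob's inequality shows that $\sqrt N\sup_{t\le t^*}|\hat X(t)-f(t)|$ is tight. The processes $x$ and $\hat x$ agree until some $(A\hat x)_i$ first reaches $\rho^*$. Since $\rho^*-f(t)\ge v(t^*-t)$, they agree up to time $t^*-U/\sqrt N$ with probability close to one when $U$ is large, uniformly in large $N$. Thus every joint limit point $(Z,y)$ satisfies \eqref{eq:entrance}. It also follows that, for fixed $U$, we have $X-\bar\rho\to0$ in probability, uniformly on $[0,t^*+U/\sqrt N]$.

The vector $Z$ has a density. Almost surely, none of the points $Z-vn\one$, with $n\in\mathbb N$, is exceptional in Lemma~\ref{lem:relay}. In case (a), every limit point therefore has $q(y(u))\to-\infty$. In case (b), the solution is determined by $Z$, the whole sequence $y^N$ converges to it in law, and $y(u)/u\to w(Z)$.

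In the next two subsections $s_N=U/\sqrt N$, and $\mathcal M$ is the martingale part of $Y$ started at $s_N$. By Doob's inequality, $\sqrt N\sup|\mathcal M|$ over a bounded time interval is tight, uniformly in $U$.

\subsection{Breakdown with probability tending to one}

With probability tending to one, $|Y_k|\le\mu/4$ on $[0,\mu/8]$ for all $k$. The drift of $Y_k$ is then at least $\mu/2$ when $\chi_k=1$, and at most $-\mu/2$ when $\chi_k=0$. Let $\tilde Y=Y-\mathcal M$ and $\eta=\sup_{[s_N,\mu/8]}|\mathcal M|+1/N$. The field that determines $\chi_k$ differs from $(B\tilde Y)_k$ by $O(\eta)$. Hence
\[
\frac{d}{ds}\,q(\tilde Y)\le-\mu\sum_k|(B\tilde Y)_k|+C\eta\le-c\,|q(\tilde Y)|^{1/2}+C\eta .
\]
Since $q(y(U))\to-\infty$ for every limit point, the event $q(Y(s_N))<-(2C\eta/c)^2$ has probability close to one when $U$, and then $N$, are large, along any convergent subsequence. On this event, $\sqrt{-q(\tilde Y)}$ grows at rate at least $c/4$ throughout $[s_N,\mu/8]$. By \eqref{eq:lumped} and $|q(Y)|\le C|BY|^2$, this proves (a) for $s\le\mu/8$. For larger $s$, use \eqref{eq:noreturn} and $\Delta\ge|Q|$.

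\subsection{Following a branch}

Fix a stable pattern $w$, and put $D(s)=X(t^*+s)-X^w(s)$ and $\tilde D=D-\mathcal M$. For a small $\gamma>0$, let $\eta=\gamma s_N$ and
\[
\mathcal E_w=\Big\{|D(s_N)|\le\eta,\ \sup_{[s_N,s_1]}|\mathcal M|\le\eta\Big\}.
\]
We have $\sqrt N[X^w(s_N)-\rho^*]\to Uw$. For small $\gamma$, the events $\mathcal E_w$ are therefore disjoint when $N$ is large. Their probabilities tend to $\Prob\{w(Z)=w\}$ as $N\to\infty$ and then $U\to\infty$. It remains to show that $|D|\le C\eta$ on $[s_N,s_1]$ whenever $\mathcal E_w$ occurs.

Because $s_1<s_w$, the fields of the branch outside $I$ are at least $cs$ in absolute value on $[0,s_1]$. The inequalities for $\dot X^w_k$ on $I$ hold there with a uniform margin. Hence there is $\gamma_1>0$, independent of $\gamma$ and $U$, such that for large $N$ the bound $|D(s)|\le\gamma_1s$, with $s\in[s_N,s_1]$, has two consequences:
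\begin{itemize}
\item[-] Outside $I$, the rate $\chi_k$ equals $1$ in active communities and $0$ in defecting ones.
\item[-] On $I$, we have $d\tilde D_k/ds\ge c$ if $\chi_k=1$, and $d\tilde D_k/ds\le-c$ if $\chi_k=0$.
\end{itemize}
Work on $\mathcal E_w$ until the first time at which $|D(s)|\ge\gamma_1s$. For $k\notin I$,
\[
\frac{d\tilde D_k}{ds}=-(1+\chi_k)(\tilde D_k+\mathcal M_k),
\]
so $|\tilde D_k|\le\eta$. The fields on $I$ are then $B_{II}\tilde D_I+O(\eta)$, and
\[
\frac{d}{ds}\big(\tilde D_I\cdot B_{II}\tilde D_I\big)\le-c\,|\tilde D_I|+C\eta .
\]
Since $B_{II}$ is positive definite, it follows that $|\tilde D_I|\le C\eta$. As $\tilde D$ is continuous, $|D|\le C\gamma s_N$ holds up to and including the stopping time. If $C\gamma<\gamma_1$, that time cannot occur in $[s_N,s_1]$. This proves (b). \qed

\subsection{Almost every matrix is generic}

For almost every $W$, all principal minors of $B$ are nonzero. If such a $W$ is not generic, some pattern has a pinned coordinate $w_k$ at an endpoint of $[-\rho^*,v]$. Let $I'$ be the set of coordinates of $w$ strictly inside the interval, so that $k\notin I'$. Outside $I'$, the pattern takes one of finitely many lists of endpoint values. On $I'$, it is determined by $(Bw)_{I'}=0$, which does not involve $W_{kk}$. For each of these finitely many choices, $(Bw)_k$ is an affine function of $W_{kk}$ with nonzero slope $\nu_k^2w_k$. It therefore vanishes only on a null set of matrices.

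\begin{thebibliography}{99}

\bibitem{szabo} G. Szab\'o and G. F\'ath, Evolutionary games on graphs, Phys. Rep. \textbf{446}, 97 (2007).

\bibitem{posch} M. Posch, A. Pichler, and K. Sigmund, The efficiency of adapting aspiration levels, Proc. R. Soc. Lond. B \textbf{266}, 1427 (1999).

\bibitem{macy} M. W. Macy and A. Flache, Learning dynamics in social dilemmas, Proc. Natl. Acad. Sci. USA \textbf{99}, 7229 (2002).

\bibitem{du} J. Du, B. Wu, and L. Wang, Aspiration dynamics in structured population acts as if in a well-mixed one, Sci. Rep. \textbf{5}, 8014 (2015).

\bibitem{zhou} L. Zhou, B. Wu, J. Du, and L. Wang, Aspiration dynamics generate robust predictions in heterogeneous populations, Nat. Commun. \textbf{12}, 3250 (2021); arXiv:1810.00387.

\bibitem{source} M. Aguilar-Janita, N. Khalil, I. Leyva, and I. Sendi\~na-Nadal, Cooperation transitions in social games induced by aspiration-driven players, arXiv:2308.00860.

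\bibitem{sridhar} A. Sridhar and S. Kar, Mean-field approximations for stochastic population processes with heterogeneous interactions, arXiv:2101.09644.

\bibitem{delattre} S. Delattre, G. Giacomin, and E. Lu\c{c}on, A note on dynamical models on random graphs and Fokker--Planck equations, J. Stat. Phys. \textbf{165}, 785 (2016).

\bibitem{gast} N. Gast and B. Gaujal, Markov chains with discontinuous drifts have differential inclusion limits, Perform. Eval. \textbf{69}, 623 (2012).

\bibitem{roth} G. Roth and W. H. Sandholm, Stochastic approximations with constant step size and differential inclusions, SIAM J. Control Optim. \textbf{51}, 525 (2013).

\bibitem{bramoulle} Y. Bramoull\'e, R. Kranton, and M. D'Amours, Strategic interaction and networks, Am. Econ. Rev. \textbf{104}, 898 (2014).

\bibitem{swenson} B. Swenson, R. Murray, and S. Kar, On best-response dynamics in potential games, SIAM J. Control Optim. \textbf{56}, 2734 (2018); arXiv:1707.06465.

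\bibitem{bafico} R. Bafico and P. Baldi, Small random perturbations of Peano phenomena, Stochastics \textbf{6}, 279 (1982).

\bibitem{malyshev} V. A. Malyshev, Networks and dynamical systems, Adv. Appl. Probab. \textbf{25}, 140 (1993).

\bibitem{ledoux} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, Berlin, 1991).

\bibitem{weiss} G. S. Weiss, A homogeneity improvement approach to the obstacle problem, Invent. Math. \textbf{138}, 23 (1999).

\bibitem{aubin} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions} (Springer, Berlin, 1984).

\bibitem{evans} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions} (CRC Press, Boca Raton, 1992).

\end{thebibliography}

\end{document}
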